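# A SHORT CONVERGENCE PROOF FOR THE FULLY PROJECTION-FREE PROXIMAL STOCHASTIC GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Projection can dominate the cost of a proximal stochastic gradient iteration. Li, Cao and Chen replaced it by the approximate projection of Levy and Krause, and obtained the rates $O(1/\sqrt T)$ for convex and $O(\log T/T)$ for strongly convex objectives. Their analysis imports a second-order accuracy estimate for that operation and carries its error through three further lemmas. We give a self-contained proof that needs no such estimate. For a short step, one feasible point, lying at $45^\circ$ to the tangent hyperplane, shows that approximate projection increases squared distances by at most the squared step length. The proximal inequality contains the same quantity with a minus sign, so the error cancels. The proof covers every non-increasing sequence of learning rates, keeps the linear dependence on curvature, and removes the cubic term from the bound. Examples show that the corrections we make to the original wording are necessary.

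**INDEX TERMS** Approximate projection, proximal stochastic gradient, smooth convex sets, convergence rates.

## I. INTRODUCTION

Proximal stochastic gradient methods minimize a loss plus a regularizer over a convex set $\mathcal X$. Their analysis is short because projecting onto $\mathcal X$ never increases the distance to a feasible point. Cheaper substitutes for projection may lose this property.

The FAP method of Li, Cao and Chen [1] uses such a substitute. It takes an unconstrained proximal step from $a\in\mathcal X$ to $b$, and returns to a point $p\in\mathcal X$ by two line searches due to Levy and Krause [2]. The analysis in [1] starts from the estimate

$$\|p-y\|\le\|b-y\|+\mu\|b-a\|^2\qquad(y\in\mathcal X),\tag{1}$$

quoted from [2, Theorem 3.1], where $\mu$ is the curvature of $\mathcal X$. It continues with a displacement lemma, a cited proximal lemma, a lemma that accumulates the errors, and a decomposition of the optimality gap. This suggests two questions.

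- Is the second-order accuracy in (1) needed?
- Must the projection errors be accumulated at all?

Both answers are negative. When $\mu\|b-a\|\le1$, a few lines give

$$\|p-y\|^2\le\|b-y\|^2+\|b-a\|^2\qquad(y\in\mathcal X).\tag{2}$$

The right side is exactly what the proximal inequality subtracts. Thus each short step satisfies the usual inequality for projected gradient descent, with no curvature term. Long steps can occur only in an initial segment of the run, where the trivial bound on the optimality gap suffices.

The contributions are the following.

- We prove the main theorem of [1], its Theorem 1, using only elementary facts about convex functions. No result of [1] or [2] is invoked.
- The bound is explicit and stronger. Curvature enters only through the length of the initial segment.
- The same argument gives both rates when the noise merely has bounded variance.

Section II discusses earlier work, Section III states the target bound, and Section IV recalls the method. The whole proof is in Section V. Section VI contains the examples, and Section VII concludes.

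## II. RELATED WORK

We group the earlier work by setting and indicate what we take from it.

### A. PROJECTION-FREE OFFLINE OPTIMIZATION

Frank–Wolfe methods replace projection by linear minimization, and Pokutta [3] studies their limits on smooth sets. Such a set contains a tangent ball of fixed radius at every boundary point. This is Blaschke's rolling theorem; see [3, Lemma 2.4]. The first half of our Lemma 1 is an instance of this classical fact, proved directly for the one chord that we need.

### B. PROJECTION-FREE ONLINE OPTIMIZATION

The approximate projection and its use in gradient descent are due to Levy and Krause [2]. Our description of their estimate follows its restatement in [1], and we make no priority claim for the elementary geometry of their construction. Projections that preserve the distance inequality without ensuring feasibility are used by Garber and Kretzu [4] and, with halfspaces, by Hutchinson and Alizadeh [5]. Our final summation is the standard one of Zinkevich [6] and of Hazan, Agarwal and Kale [7].

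### C. PROJECTION-FREE STOCHASTIC OPTIMIZATION

The closest work is [1], which contains the only earlier proof of the theorem known to us. Davis, Drusvyatskiy and Shi [8] analyze related methods that step in an approximation of the feasible set and then retract, again under quadratic error bounds. The three-point proximal inequality is classical [9], and its use with regularized stochastic objectives is standard [10]. Our contribution is to pair that inequality with (2), so that the projection error disappears within each short step.

## III. PRELIMINARIES

### A. NOTATIONS

Norms are Euclidean, and $(s)_+=\max\{s,0\}$. The problem is

$$\min_{x\in\mathcal X}F(x):=f(x)+r(x),\qquad\mathcal X=\{x\in\mathbb R^d:h(x)\le0\},$$

where $f,r,h:\mathbb R^d\to\mathbb R$ are convex, $h$ is differentiable, and $\mathcal X$ is nonempty and compact. For a minimizer $x_*$ and iterates $x_t$, put

$$\mathcal R_T^{\rm ave}=\mathbb E F\Big(\frac1T\sum_{t=1}^Tx_t\Big)-F(x_*).$$

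The symbol $\lesssim$ hides a factor depending only on the constants $G,H,\sigma,R$ of Assumption 1 below.

### B. THE TARGET BOUND

For an $\alpha$-strongly convex $f$, with $\alpha\ge0$, and non-increasing learning rates $\eta_t>0$, Theorem 1 of [1] is the bound

$$\mathcal R_T^{\rm ave}\lesssim\frac{1+\eta_1}{T\eta_1}+\frac{\mu^2}T\sum_{t=1}^T\eta_t^3+\frac{\mu+1}T\sum_{t=1}^T\eta_t+\frac1T\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\frac\alpha2\Big)_+.\tag{3}$$

This formulation corrects the wording of [1] in three places.

1. The noise is bounded almost surely, as the proof of [1, Lemma 2] requires. The assumption written in [1] bounds only its first moment.
2. The two middle terms are those obtained in the proof in [1]. In the text available to us, the theorem's display merges them into $\frac{\mu+1}T\sum_t\eta_t^3$.
3. The last sum has positive parts.

Section VI shows that undoing any one of these corrections makes the statement false.

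## IV. FULLY PROJECTION-FREE PROXIMAL STOCHASTIC GRADIENT

### A. ALGORITHM DESIGN

**Algorithm 1 (FAP [1]).** Start at $x_1\in\mathcal X$. For $t=1,\dots,T$, draw a stochastic subgradient $g_t$ of $f$ at $x_t$ and set

$$x_{t+1/2}=\arg\min_{x\in\mathbb R^d}\Big\{\langle g_t,x-x_t\rangle+\frac{\|x-x_t\|^2}{2\eta_t}+r(x)\Big\},\qquad x_{t+1}=\operatorname{AProj}(x_t,x_{t+1/2}).$$

Output the average of $x_1,\dots,x_T$.

We allow $x_1$ to be random, which covers the preliminary step from $x_0$ taken in [1].

**Algorithm 2 ($\operatorname{AProj}(a,b)$ for $a\in\mathcal X$ [2]).** If $b\in\mathcal X$, return $b$. Otherwise:

1. Let $z$ be the last point of $\mathcal X$ on the segment from $a$ to $b$.
2. Put $n=\nabla h(z)/\|\nabla h(z)\|$, $\lambda=\langle n,b-z\rangle$ and $w=b-\lambda n$.
3. Return $w-\theta n$ for the least $\theta\ge0$ that makes this point feasible.

Here $w$ is the projection of $b$ onto the tangent hyperplane at $z$. Any other boundary point strictly between $a$ and $b$ has the same tangent hyperplane, and would give the same output.

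### B. IMPLEMENTATION ANALYSIS

As in the theorem of [1], the line searches are taken to be exact. For a long step, the ray in line 3 may miss $\mathcal X$. This happens for the unit disc with $a=(0,1)$ and $b=(2,1)$, and [1] does not specify an output in that case. We let the algorithm return any feasible point, such as $z$. The results hold for every such choice.

## V. CONVERGENCE ANALYSIS

**Assumption 1.**

- At points of $\mathcal X$, subgradients of $f$ have norm at most $G$, and those of $r$ have norm at most $H$.
- Given the past, $g_t$ has mean $f_t\in\partial f(x_t)$, and $\|g_t-f_t\|\le\sigma$ almost surely.
- The diameter of $\mathcal X$ is at most $R$.

We write $M=G+H+\sigma$.

**Assumption 2.** For some $\alpha\ge0$, all $x,y\in\mathcal X$ and all $f'\in\partial f(x)$,

$$f(y)\ge f(x)+\langle f',y-x\rangle+\tfrac\alpha2\|y-x\|^2.$$

**Definition 1 (Smoothness and global curvature).** As in [1], the constraint function is $L_h$-smooth on $\mathcal X$, meaning that

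$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac{L_h}2\|y-x\|^2\qquad(x,y\in\mathcal X).$$

Its gradient is nonzero on the boundary of $\mathcal X$, and $\mu$ is the maximum of $L_h/\|\nabla h(z)\|$ over that boundary.

**Lemma 1.** *If $a\in\mathcal X$ and $\mu\|b-a\|\le1$, then $p=\operatorname{AProj}(a,b)$ satisfies (2).*

**Proof.** We may assume $b\notin\mathcal X$. The vector $v=w-z$ is the component of $b-z$ orthogonal to $n$, so $\|v\|\le\|b-a\|$.

We claim that $w-\|v\|n\in\mathcal X$. This is clear if $v=0$. Otherwise $h$ has negative derivative at $z$ in the direction $u=v-\|v\|n$. The ray $z+\tau u$ therefore enters $\mathcal X$ and leaves it at some $\tau>0$. Since $h$ vanishes at both ends of this chord and $\|u\|^2=2\|v\|^2$, smoothness gives

$$0\le-\tau\|v\|\,\|\nabla h(z)\|+L_h\tau^2\|v\|^2.$$

Hence $1\le\tau\mu\|v\|\le\tau$, and the chord contains $z+u=w-\|v\|n$, as claimed. So line 3 of Algorithm 2 succeeds, with $\theta\le\|v\|\le\|b-a\|$.

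Now let $y\in\mathcal X$. Convexity of $h$ gives $\langle n,w-y\rangle=\langle n,z-y\rangle\ge0$. Also $\lambda\ge0$, because $h(z)=0$ and $h>0$ on $(z,b]$. Expanding the squares with $p=w-\theta n$ and $b=w+\lambda n$, we get

$$\|p-y\|^2\le\|w-y\|^2+\theta^2\le\|b-y\|^2+\|b-a\|^2.\qquad\square$$

**Lemma 2.** *Let $K_t=\|g_t\|+H$. If $\mu\eta_tK_t\le1$, then for every $y\in\mathcal X$,*

$$\langle g_t,x_t-y\rangle+r(x_t)-r(y)\le\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\eta_t}+\eta_tK_t^2.\tag{4}$$

**Proof.** Write $a=x_t$ and $b=x_{t+1/2}$, and drop the index $t$. Optimality of $b$ means that $(a-b)/\eta-g\in\partial r(b)$. The subgradient inequalities for $r$ at $b$ and at $a$ give

$$\langle g,b-y\rangle+r(b)-r(y)\le\tfrac1\eta\langle a-b,b-y\rangle,\qquad\langle g,a-b\rangle+r(a)-r(b)\le K\|b-a\|.$$

Their sum is

$$\langle g,a-y\rangle+r(a)-r(y)\le\frac{\|a-y\|^2-\big(\|b-y\|^2+\|b-a\|^2\big)}{2\eta}+K\|b-a\|.\tag{5}$$

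Taking $y=a$ shows that $\|b-a\|\le\eta K$. Thus the last term is at most $\eta K^2$, and Lemma 1 bounds the expression in parentheses from below by $\|x_{t+1}-y\|^2$. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, fix any $\eta_1\ge\dots\ge\eta_T>0$. Let $k$ be the number of indices $t\le T$ with $\mu M\eta_t>1$, and put*

$$B_T=\frac1{\eta_1}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\alpha\Big)_+.$$

*Then*

$$\mathcal R_T^{\rm ave}\le\frac{R^2B_T}{2T}+\frac{M^2}T\sum_{t=1}^T\eta_t+\frac{2MRk}T\le\frac{R^2B_T}{2T}+\frac{(1+2\mu R)M^2}T\sum_{t=1}^T\eta_t.\tag{6}$$

*In particular, (3) holds, even without its cubic term.*

**Proof.** For $x\in\mathcal X$ and $f'\in\partial f(x)$, the assumptions give

$$\big(F(x)-F(x_*)\big)+\tfrac\alpha2\|x-x_*\|^2\le\langle f',x-x_*\rangle+r(x)-r(x_*)\le MR.\tag{7}$$

Set $D_t=\mathbb E\|x_{\max\{t,k+1\}}-x_*\|^2\in[0,R^2]$. We claim that for all $t\le T$,

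$$\mathbb EF(x_t)-F(x_*)+\frac\alpha2D_t\le\frac{D_t-D_{t+1}}{2\eta_t}+M^2\eta_t+2MR\,\mathbf 1_{\{t\le k\}}.\tag{8}$$

If $t\le k$, then $D_t=D_{t+1}$, and by (7) both $\mathbb EF(x_t)-F(x_*)$ and $\frac\alpha2D_t$ are at most $MR$. If $t>k$, then $\mu M\eta_t\le1$ by monotonicity, and $K_t\le M$. Apply Lemma 2 with $y=x_*$ and take expectations, which replaces $g_t$ by $f_t$ on the left. The first inequality in (7) then gives (8).

Finally, collecting the coefficient of each $D_t$ gives

$$\sum_{t=1}^T\Big(\frac{D_t-D_{t+1}}{\eta_t}-\alpha D_t\Big)\le\frac{D_1}{\eta_1}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\alpha\Big)D_t\le R^2B_T.$$

Summing (8) and applying Jensen's inequality proves the first bound in (6). The second follows from $k\le\mu M\sum_t\eta_t$. $\square$

**Insight 1.** Curvature determines how many initial iterations the analysis gives up. It plays no part in the estimate for any later iteration.

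The two rates of [1] follow by substitution.

**Corollary 1.** *For convex $f$ and $\eta_t=1/\sqrt T$,*

$$\mathcal R_T^{\rm ave}\le\frac{R^2/2+(1+2\mu R)M^2}{\sqrt T}.$$

*The term $2\mu R$ can be omitted when $T\ge\mu^2M^2$.*

**Proof.** Here $B_T=\sqrt T$, and $k=0$ when $T\ge\mu^2M^2$. $\square$

**Corollary 2.** *For $\alpha>0$ and $\eta_t=2/(\alpha t)$,*

$$\mathcal R_T^{\rm ave}\le\frac{\alpha R^2}{4T}+\frac{2M^2(1+\log T+2\mu R)}{\alpha T}.$$

**Proof.** Here $B_T=\alpha/2$, $k\le2\mu M/\alpha$ and $\sum_t\eta_t\le2(1+\log T)/\alpha$. $\square$

Both rates persist under noise of bounded variance.

**Theorem 2.** *If the almost sure noise bound is weakened to $\mathbb E\|g_t-f_t\|^2\le\sigma^2$, the final bound in (6) holds with $1+\mu^2R^2/2$ in place of $1+2\mu R$.*

**Proof.** When $\mu\eta_tK_t>1$, we have $\|x_{t+1}-y\|^2\le R^2\le(\mu R\eta_tK_t)^2$. Use this in place of Lemma 1 in the proof of Lemma 2. It follows that (4) holds at every step once its last term is multiplied by $1+\mu^2R^2/2$. Minkowski's inequality gives $\mathbb EK_t^2\le M^2$. Now repeat the proof of Theorem 1 with $k$ replaced by $0$. $\square$

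**Tightness.** The order $1/\sqrt T$ is optimal for stochastic convex optimization [11]. For strongly convex objectives, other methods attain $O(1/T)$ [12], so we do not assert that the order $\log T/T$ is optimal.

## VI. EXAMPLES

The following examples justify the three corrections in Section III-B. In each, $r=0$ and $h(x)=x^2-1$. Thus $\mathcal X=[-1,1]$, $\mu=1$, and Algorithm 2 is the exact projection.

### A. A FIRST MOMENT BOUND IS INSUFFICIENT

Take $f(x)=x$, $x_1=1$ and $\eta_t=T^{-1/2}$. Independently at each step, let $g_t=2/\varepsilon-1$ with probability $\varepsilon$, and $g_t=-1$ otherwise. Then $\mathbb Eg_t=1$ and $\mathbb E|g_t-1|\le4$. With probability at least $1-T\varepsilon$, all iterates equal $1$. For $\varepsilon=1/(2T)$ we obtain $\mathcal R_T^{\rm ave}\ge1$, whereas the right side of (3) tends to zero.

### B. THE TERM LINEAR IN THE LEARNING RATES IS NECESSARY

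Take $f(x)=|x|$ with exact subgradients, $T$ even, $\eta_t=\eta=T^{-1/4}$ and $x_1=\eta/4$. The iterates alternate between $\eta/4$ and $-3\eta/4$, so $\mathcal R_T^{\rm ave}=T^{-1/4}/4$. Without the term in $\sum_t\eta_t$, the bound would be $O(T^{-3/4})$.

### C. THE POSITIVE PARTS CANNOT BE DROPPED

Take $f(x)=x^2/2$, $\alpha=1$ and $\eta_t=T^{-1/2}$. Without positive parts, the right side of (3) tends to $-1/2$, while the left side is nonnegative.

## VII. CONCLUSION AND FUTURE WORK

The convergence theorem for FAP follows from one feasible chord, one cancellation in the proximal inequality, and the usual telescoping sum. Second-order accuracy of the approximate projection is not required.

For short steps, the proof uses only that $w-\theta n$ is feasible and $0\le\theta\le\|w-z\|$. On those steps, the explicit choice $\theta=\|w-z\|$ can therefore replace the second line search with the same guarantee. It would be useful to know how coarsely the first search can be performed.
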